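\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,euscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\sX}{\mathcal X}
\newcommand{\sS}{\mathcal S}
\newcommand{\sO}{\mathcal O}
\newcommand{\sB}{\mathcal B}
\newcommand{\sN}{\mathcal N}
\newcommand{\expC}{\EuScript C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\qlrud}{\mbox{$q$LRU-$\Delta C$}}
\newcommand{\markd}{\mbox{\textsc{Mark}-$\Delta C$}}

\begin{document}

\title{Similarity Caching under I.I.D.\ Requests:\\ Global Optimality with One Bit per Slot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
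A similarity cache may answer a request with a stored object that is only close to the requested one. For i.i.d.\ requests, Neglia, Garetto, and Leonardi showed that a policy unaware of popularities can reach a \emph{local} minimum of the cost, for a finite catalog and under two modeling approximations. We present a policy that reaches the \emph{global} minimum, and we analyze it without approximations. Besides the $k$ stored objects, it keeps one bit per slot, two counters, and a timer. On every catalog, finite or not, its time-average cost converges with probability~1 to the least cost attainable without prefetching. When the approximation cost is a non-decreasing function of a norm distance in $\R^p$, a number of requests linear in $k$ suffices. The expected average cost that any online policy attains from an empty cache over $ak$ requests is matched after $\Gamma k$ requests, up to an additive error of $\eps$ times the retrieval cost. The constant $\Gamma$ is very large, but it depends only on $p$, $a$, and $\eps$.
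\end{abstract}

\section{Introduction}
Many services can tolerate an approximate answer. An image search, an advertisement, or a machine learning prediction computed for one query is often good enough for a nearby query. A \emph{similarity cache}~\cite{falchi08,pandey09} exploits this fact: for each request it either serves the closest of its $k$ objects and pays an approximation cost, or contacts a remote server and pays a retrieval cost. The value of an object then depends on what else is stored, and the expected cost can have many local minima.

Neglia, Garetto, and Leonardi~\cite{neglia22} gave the first dynamic policies with optimality guarantees under i.i.d.\ requests. Two of them are $\lambda$-aware, i.e., they know the request distribution~$\lambda$. \textsc{Greedy} reaches a local minimum, and the annealing policy OSA reaches a global minimum if the catalog is finite~\cite[Thms.~V.3 and~V.4]{neglia22}. The third one, \qlrud, is $\lambda$-unaware. For a finite catalog it reaches a local minimum as $q\to0$, under the characteristic time approximation (CTA) and the exponentialization approximation (EA)~\cite[Thm.~V.5]{neglia22}. None of these theorems bounds the number of requests needed.

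Later policies offer other guarantees. GRADES~\cite{sabnis21} applies stochastic gradient descent in a continuous catalog and, like online $k$-means~\cite{so22}, approaches stationary points. A\c{C}AI~\cite{salem23} obtains a fraction $1-1/e$ of the optimal caching gain, even under adversarial requests, by maintaining a fractional state over a finite catalog. Atalar \emph{et al.}~\cite{atalar26} keep statistics on a net of a continuous catalog, learn unknown retrieval costs as well, and prove sublinear regret against an approximate optimum. For exact caching in cellular networks, Gibbs sampling with estimated popularities is asymptotically optimal~\cite{chatto18}. One can also record all requests and repeatedly solve the NP-hard empirical problem, in the spirit of~\cite{pollard81}. Can a cache that remembers almost nothing beyond its contents find a global optimum? If so, can it come close after a bounded number of requests per slot?

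This paper gives positive answers for i.i.d.\ requests. Our contributions are as follows:
\begin{enumerate}
\item we introduce \markd, a $\lambda$-unaware policy with one bit per slot and no parameter to tune;
\item we prove that, on every catalog, its time-average cost converges to the global optimum among policies that do not prefetch, without CTA or EA (Theorem~\ref{t:global});
\item for costs that are monotone in a norm distance on $\R^p$, we prove that after $\Gamma(p,a,\eps)k$ requests it matches, in expectation and up to an additive $\eps$, the best state that can be built from $ak$ requests (Theorem~\ref{t:linear});
\item for a request density on a compact set, we deduce additive $\eps$-optimality after $O(k)$ requests, with a constant that depends on the density. For powers of a norm and densities bounded below on a convex body, a variant is within a factor $1+\eps$ of the optimum for large $k$ (Corollaries~\ref{c:density} and~\ref{c:power}).
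\end{enumerate}

Several ingredients come from earlier work. Our marking probability is the refresh probability of \qlrud. The principle that a slowly mixing chain soon becomes \emph{locally stationary}, and that this can suffice for optimization, is developed by Liu \emph{et al.}~\cite{liu24}. Skachkov and Dorn~\cite{skachkov26} recently showed that the Metropolis process is an efficient approximation scheme for independent set on minor-free graphs. Exchanges within small regions underlie the local search schemes for clustering in fixed dimension~\cite{cohen19,friggstad19}. All these algorithms can evaluate their objective. The main difficulty here is that the cache cannot: it sees a bounded number of requests per slot, so many decisions must share the same observations, and it cannot undo an eviction. Moreover, an object may interact with arbitrarily many others.

Section~\ref{s:model} describes the model. Section~\ref{s:stochastic} presents the policy and its guarantees, and Sect.~\ref{s:conclusion} lists open questions. The proofs are in the appendices.

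\begin{table}
\caption{Notation}
\centering
\begin{tabular}{ll}
\hline
$k$, $\sX$, $\lambda$ & cache size, catalog, request distribution\\
$\sS$, $\sS_{-i}$ & cache state, the same state without slot $i$\\
$C_a(x,y)$ & approximation cost (the retrieval cost is $C_r=1$)\\
$C(x,\sS)$, $\expC(\sS)$ & cost of request $x$ in state $\sS$, and its mean\\
$\Delta_i(\sS)$ & marginal value of slot $i$, $\expC(\sS_{-i})-\expC(\sS)$\\
$\bar C_T$ & average cost paid over the first $T$ requests\\
$\expC^*_n$, $\expC^*$ & best cost attainable from $n$ requests, and its limit\\
$\sB_r(x)$ & closed ball with center $x$ and radius $r$\\
\hline
\end{tabular}
\end{table}

\section{Main assumptions}
\label{s:model}
We use the stochastic model of~\cite{neglia22}. The catalog $\sX$ is a Borel subset of a complete separable metric space. Requests arrive according to a Poisson process of rate~$1$, and the requested objects are i.i.d.\ with law $\lambda$. Serving $x$ with $y$ costs $C_a(x,y)\in[0,\infty]$, where $C_a$ is Borel, known to the cache, and satisfies $C_a(x,x)=0$. Retrieving $x$ costs $C_r\in(0,\infty)$. We choose units so that $C_r=1$.

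A state $\sS=(y_1,\dots,y_k)$ lists the objects in the $k$ slots. Duplicates are allowed and simply waste a slot. For any finite collection $\sS$ of objects, let
\begin{align*}
C(x,\sS)&\triangleq\min\Big(1,\min_{y\in\sS}C_a(x,y)\Big),\\
\expC(\sS)&\triangleq\int C(x,\sS)\,\lambda(\diff x).
\end{align*}
There is no prefetching, so only the object currently requested can be stored. A request $x$ costs $1$ if it is stored and $C(x,\sS)$ otherwise. We write $\bar C_T$ for the average cost of the first $T$ requests, all retrievals included.

An instance is \emph{geometric of dimension $p$} if $\sX\subset\R^p$ and $C_a(x,y)=h(\norm{x-y})$ for some norm and some non-decreasing $h:[0,\infty)\to[0,\infty]$ with $h(0)=0$. This includes the continuous scenario of~\cite{neglia22}. We do not require $h$ to be continuous, $\sX$ to be bounded, or $\lambda$ to have a density.

Let $x_1,x_2,\dots$ be i.i.d.\ with law $\lambda$. Our benchmarks are
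\[
\expC^*_n\triangleq\E\Big[\min_{\sO\subset\{x_1,\dots,x_n\},\,|\sO|\le k}\expC(\sO)\Big],
\qquad \expC^*\triangleq\lim_{n\to\infty}\expC^*_n .
\]
The sequence $\expC^*_n$ is non-increasing, and $\expC^*$ is the essential infimum of $\expC$ under $\lambda^{\otimes k}$. In particular $\expC^*=\inf_{\sS}\expC(\sS)$ in a finite catalog with positive popularities, and also whenever $\expC$ is continuous and $\lambda$ has full support.

Consider any online policy that starts from an empty cache, even a $\lambda$-aware one with unlimited memory and computing power. Its state consists of past requests and is independent of the next request. Hence
\begin{equation}
\label{e:lower}
\E[\bar C_n]\ge\expC^*_n,\qquad \liminf_{T\to\infty}\bar C_T\ge\expC^*\ \text{ w.p.~1},
\end{equation}
where the second bound follows from the strong law for martingales with bounded increments, as in~\cite[App.~A]{neglia22}.

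\section{Stochastic request process}
\label{s:stochastic}
Two examples show what is missing from the guarantee for \qlrud. First, the approximations matter. Under exact caching with $k=1$, \qlrud{} holds object $x$ with stationary probability $\lambda(\{x\})$ for every $q>0$. It does not concentrate on the most popular object.

Second, a local minimum can be poor however large the cache is. Take $k/2$ distant copies of $\{1,\dots,6\}$ on the line, with uniform requests, $h=0$ on $[0,1]$, and $h=\infty$ elsewhere. Storing $\{3,6\}$ in each copy costs $1/6$, and no single replacement lowers this cost. Storing $\{2,5\}$ in each copy costs~$0$.

\subsection{An online $\lambda$-unaware policy}
\markd{} stores the first $k$ requests and then works in rounds $j=1,2,\dots$ Let
\[
b_j\triangleq(1+\ln j)^{1/3},\qquad \beta_j\triangleq k b_j,\qquad m_j\triangleq\lceil k/\sqrt j\,\rceil .
\]
In round $j$ the first $\lfloor k/(2b_j)\rfloor$ slots are \emph{pinned}. The round starts by marking the pinned slots and unmarking the others. It has two phases.
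\begin{itemize}
\item \emph{Observation.} For $\beta_j$ time units the stored objects do not change. Upon a request $x$, let $i$ be a slot holding a best approximation of $x$. Slot $i$ is marked with probability $C(x,\sS_{-i})-C(x,\sS)$.
\item \emph{Replacement.} Each of the next $m_j$ requests triggers a \emph{probe}: the cache picks one of the $k$ slots uniformly at random and tosses a fair coin. If the slot is unmarked and the coin shows heads, the requested object is retrieved and stored in that slot. In any case, the slot is then marked.
\end{itemize}

Besides the objects and the $k$ marks, the policy keeps the round index, a probe counter, and a timer. For each request it only needs the two best approximations in the cache.

The intuition is as follows. Let $\Delta_i(\sS)\triangleq\expC(\sS_{-i})-\expC(\sS)$. An unpinned slot ends an observation phase of length $\beta$ unmarked with probability $e^{-\beta\Delta_i(\sS)}$, and
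\[
e^{-\beta\expC(\sS)}\,e^{-\beta\Delta_i(\sS)}=e^{-\beta\expC(\sS_{-i})}
\]
does not depend on $y_i$. With constant $\beta$ and one probe per round, the state would then be reversible for the Gibbs measure proportional to $e^{-\beta\expC}\lambda^{\otimes k}$, although $\expC$ is never evaluated. However, $k$ probes would take order $k^2$ requests. Letting many probes share one observation phase removes a factor $k$, at the price of using outdated marks. The pinned slots hold a random sample of requests, which limits the effect of interactions between distant objects.

\subsection{Optimality guarantees}
The first theorem shows that the asymptotic bound in~\eqref{e:lower} is attained. It needs no structure on the costs.

\begin{thm}
\label{t:global}
For every $k$, $\sX$, $C_a$, and $\lambda$ as in Sect.~\ref{s:model}, \markd{} satisfies $\lim_{T\to\infty}\bar C_T=\expC^*$ w.p.~1.
\end{thm}
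The proof is in Appendix~\ref{a:global}.

Our main result shows that, in fixed dimension, the finite-time bound in~\eqref{e:lower} is nearly attained with a slowdown independent of the cache size.

\begin{thm}
\label{t:linear}
For all integers $p,a\ge1$ and all $\eps\in(0,1)$ there is $\Gamma=\Gamma(p,a,\eps)$ such that, for every $k$ and every geometric instance of dimension $p$, \markd{} satisfies
\[
\E[\bar C_T]\le\expC^*_{ak}+\eps\qquad\text{for all }T\ge\Gamma k .
\]
One can take $\ln\Gamma=(2p/\eps)^{O(p)}+O(\eps^{-6}\ln^3(2a))$, where the implied constants are absolute.
\end{thm}

The constant $\Gamma$ does not depend on $\lambda$, on $h$, on the norm, or on the size of the catalog. The policy is not told $p$, $a$, or $\eps$.

The proof has three steps. A free energy argument shows that detailed balance holds approximately in most rounds, in spite of the outdated marks (Appendix~\ref{a:balance}). Approximate balance rules out profitable exchanges of several objects within a small random region (Appendix~\ref{a:exchange}). In a geometric instance, a state far from optimal would admit such exchanges (Appendices~\ref{a:cells} and~\ref{a:cost}). The steps are combined in Appendix~\ref{a:linear}. No mixing time bound is used.

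\begin{rem}
The linear order in $k$ is optimal. With $k$ equally popular objects and exact caching, $\expC^*_{ak}\le e^{-a}$. The $t$-th request is new with probability at least $1-(t-1)/k$, so every policy starting empty has $\E[\bar C_T]\ge1/2$ for $T\le k$.
\end{rem}

\begin{rem}
No bound uniform in $\lambda$ can have $\expC^*$ in place of $\expC^*_{ak}$. Let $k=1$, let objects match within Euclidean distance~$1$, and let $\lambda$ be uniform on the unit circle except for a tiny atom at the center. Then $\expC^*=0$, but the expected cost stays above $1/2$ until the center is requested.
\end{rem}

\subsection{Performance in the continuous scenario}
If $\lambda$ has a density, the benchmark can be replaced by the optimum itself.

\begin{cor}
\label{c:density}
Fix a norm, a compact $\sX\subset\R^p$, a distribution $\lambda$ with a density, and $\eps>0$. There is $\Gamma$ such that, for every $k$ and every non-decreasing $h$ with $h(0)=0$, \markd{} satisfies
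\[
\E[\bar C_T]\le\inf_{\sS\in(\operatorname{supp}\lambda)^k}\expC(\sS)+\eps\qquad\text{for all }T\ge\Gamma k .
\]
\end{cor}

Uniformity in $h$ is important. It covers the regime in which the range of acceptable approximations shrinks as $k^{-1/p}$, so that the optimal cost stays of order~$1$.

If $h$ is fixed and continuous, the optimal cost vanishes as $k$ grows, and a multiplicative guarantee is more informative. As in~\cite[Sect.~V-C]{neglia22}, consider powers of a norm. Let
\[
Q(\sS)\triangleq\int\min_{y\in\sS}\norm{x-y}^\gamma\,\lambda(\diff x),
\]
and let $Q_k$ be the minimum of $Q$ over all sets of $k$ points of $\R^p$. We use a variant of the policy with parameters $(\alpha,\tau,\Gamma)$. It stores the first $\lceil\alpha k\rceil$ requests permanently, and runs \markd{} separately on the other slots with costs measured in units of $\tau k^{-\gamma/p}$. It stops all updates just before a request chosen uniformly among the next $\lceil\Gamma k\rceil$.

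\begin{cor}
\label{c:power}
Let $\sX\subset\R^p$ be compact and convex with non-empty interior, let $\lambda$ have a density bounded away from $0$ on $\sX$, and let $\gamma\ge1$. For every $\eps>0$ there are $\alpha,\tau,\Gamma$, independent of $k$, such that the final state $\sS$ of the variant satisfies $\E[Q(\sS)]\le(1+\eps)Q_k$ for all large $k$.
\end{cor}
Both corollaries are proved in Appendix~\ref{a:cor}.

\section{Conclusion and future work}
\label{s:conclusion}
Under i.i.d.\ requests, a similarity cache can be globally optimal without estimating popularities or recording past requests. In fixed dimension, $O(k)$ requests bring it within $\eps$ of the best state that $ak$ requests can provide. These are statements about limits and about scaling in $k$. Our bound on $\Gamma$ is far too large to predict performance on real traces, which we have not measured. It would be interesting to find the true dependence on $\eps$ and $p$, and to obtain a guarantee for the state at each given time. It is also open whether a similar result holds for correlated requests, or for \qlrud{} itself in large caches.

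\newpage
\onecolumn
\appendices

\section{Costs as coverage}
\label{a:coverage}
A \emph{demand} is a pair $\omega=(x,u)\in\sX\times[0,1)$. We measure sets of demands with the product $\mu$ of $\lambda$ and Lebesgue measure. An object \emph{covers} $\omega$ if it belongs to
\[
\sN(\omega)\triangleq\{y\in\sX: C_a(x,y)\le u\}.
\]
Note that $x\in\sN(\omega)$. The cost $\expC(\sS)$ is the mass of the demands not covered by $\sS$, and $\Delta_i(\sS)$ is the mass of those covered by slot $i$ alone. In particular,
\begin{equation}
\label{e:sumdelta}
\sum_{i=1}^k\Delta_i(\sS)\le1 .
\end{equation}
We will also use \emph{thinning}: if $|\sO|\le k$ and $0\le l\le k$ is an integer, some subset of $\sO$ with at most $l$ elements has cost at most $\expC(\sO)+(k-l)/k$. To see this, assign each covered demand to the first object covering it, and keep the $l$ objects with the largest assigned mass.

\section{Approximate detailed balance}
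\label{a:balance}
Let $\nu\triangleq\lambda^{\otimes k}$. Densities of random states are taken with respect to $\nu$. In round $j$, put $w_i(\sS)\triangleq\frac12e^{-\beta_j\Delta_i(\sS)}$ if slot $i$ is unpinned, and $w_i\triangleq0$ otherwise. The \emph{imbalance} of a density $\rho$ in that round is
\begin{equation}
\label{e:imbalance}
\delta(\rho)\triangleq\frac1k\sum_{i=1}^k\inf_{g_i}\int\big|\rho(\sS)w_i(\sS)-g_i(\sS_{-i})\big|\,\nu(\diff\sS),
\end{equation}
where $g_i$ ranges over integrable functions of the other $k-1$ slots.

\begin{lem}
\label{l:balance}
The state after each probe has a bounded density. Let $\delta_j$ be the least imbalance of these densities over the probes of round $j$. Then, for every instance and every $N\ge1$,
\[
\sum_{j=1}^N\delta_j\le4b_N^2N^{3/4}.
\]
\end{lem}

\begin{proof}
\emph{One probe.} Fix a probe of round $j$ and write $\beta=\beta_j$. Let $\sS^0$, $\sS$, and $\sS'$ be the states at the start of the round, before the probe, and after it. By Poisson thinning, given $\sS^0$ the unpinned slots end the observation phase unmarked independently, with probabilities $e^{-\beta\Delta_i(\sS^0)}$. Earlier probes of the round reveal only the marks of the slots they picked. Condition on $\sS^0$ and on the slots, requests, and outcomes of those probes, which together determine $\sS$. If the current probe picks slot $i$, a replacement occurs with conditional probability
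\[
\alpha_i=\begin{cases}w_i(\sS^0),&\text{if $i$ has not yet been probed in this round,}\\0,&\text{otherwise.}\end{cases}
\]
The new object is an independent draw from $\lambda$. Let $\bar\alpha_i(\sS)=\E[\alpha_i\mid\sS]$. If $\sS$ has density $\rho$, then $\sS'$ has density
\[
\rho'=\rho+\frac1k\sum_i(g_i-\rho\bar\alpha_i),\qquad\text{where } g_i(\sS_{-i})=\int\rho(\sS)\bar\alpha_i(\sS)\,\lambda(\diff y_i).
\]
The initial density is $1$, so all densities are bounded by induction.

Describe the probe by a triple $(i,\sS,z)$, where $z$ is the inserted object, or the symbol $*$ if there is no replacement. The triple determines $\sS'$. As reference measure, take the product of the uniform law on slots, of $\nu$, and of $\lambda$ plus a unit mass at $*$. Define two probability densities:
\[
P=\begin{cases}\rho(\sS)\bar\alpha_i(\sS),& z\ne*,\\ \rho(\sS)(1-\bar\alpha_i(\sS)),& z=*,\end{cases}
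\qquad
\tilde P=\begin{cases}\rho'(\sS')w_i(\sS'),& z\ne*,\\ \rho'(\sS)(1-w_i(\sS)),& z=*.\end{cases}
\]
The first is the true law of the triple. Let $F(\rho)\triangleq\int\rho\,(\ln\rho+\beta\expC)\diff\nu\ge0$ be the free energy, and let $\mathrm{kl}(\alpha,w)$ be the relative entropy between Bernoulli laws with means $\alpha$ and $w$. Since $w_i(\sS')=w_i(\sS)e^{\beta(\expC(\sS')-\expC(\sS))}$, the relative entropy of $P$ with respect to $\tilde P$ equals
\[
F(\rho)-F(\rho')+\frac1k\sum_i\E\big[\mathrm{kl}(\bar\alpha_i(\sS),w_i(\sS))\big].
\]
Restricting to $z\ne*$ and integrating out the old object $y_i$ shows that
$\norm{P-\tilde P}_1\ge\frac1k\sum_i\int|g_i-\rho'w_i|\diff\nu\ge\delta(\rho')$. Pinsker's inequality and the convexity of $\mathrm{kl}$ in its first argument now give
\begin{equation}
\label{e:onestep}
\tfrac12\delta(\rho')^2\le F(\rho)-F(\rho')+\mathrm{err},\qquad
\mathrm{err}\triangleq\frac1k\sum_i\E\big[\mathrm{kl}(\alpha_i,w_i(\sS))\big].
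\end{equation}

\emph{The error due to outdated marks.} We have $\mathrm{err}=0$ at the first probe of a round. There are $m_j-1\le k/\sqrt j$ other probes, and none if $j\ge k^2$. Pinned slots contribute nothing to the sum in~\eqref{e:onestep}. A slot already probed contributes $\mathrm{kl}(0,w_i)\le\ln2$. For the remaining slots we use
\[
\mathrm{kl}\big(\tfrac12e^{-s},\tfrac12e^{-t}\big)\le|s-t|\qquad(s,t\ge0).
\]
Indeed, with $\alpha=\frac12e^{-s}$ and $w=\frac12e^{-t}$, the derivative of the left side in $t$ is $(\alpha-w)/(1-w)\in[-1,1]$. Hence
\[
\mathrm{err}\le\frac1{\sqrt j}+b_j\,\E\sum_{i\text{ not yet probed}}\big|\Delta_i(\sS)-\Delta_i(\sS^0)\big| .
\]

Let $Z_\omega$ be the indicator that at least two slots cover $\omega$. Suppose that an unprobed slot $i$ is the only one covering $\omega$ in exactly one of the states $\sS^0$ and $\sS$. Slot $i$ covers $\omega$ in both states, so $Z_\omega$ differs between them. Moreover, no other unprobed slot covers $\omega$. The last sum is therefore at most $\mu\{\omega:Z_\omega(\sS)\ne Z_\omega(\sS^0)\}$. Let $v_j$ be the expected number of changes of $Z_\omega$ during round $j$, averaged over $\omega\sim\mu$. We obtain $\mathrm{err}\le j^{-1/2}+b_jv_j$.

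A probe can turn $Z_\omega$ from $1$ to $0$ only if exactly two slots cover $\omega$, one of them is picked, and the coin shows heads. This has probability at most $1/k$. Upward and downward changes alternate, so for $n\le k^2$
\[
\sum_{j\le n}v_j\le1+\frac2k\sum_{j\le n}m_j\le1+\sum_{j\le n}\frac4{\sqrt j}.
\]
Take $n=\min(N,k^2)$. Summation by parts against the decreasing weights $j^{-1/2}$ gives $\sum_{j\le n}v_j/\sqrt j\le1+4\sum_{j\le n}1/j$. As $\sum_{j\le N}1/j\le b_N^3$, the total error over the first $N$ rounds is at most
\[
\sum_{j\le n}\frac k{\sqrt j}\Big(\frac1{\sqrt j}+b_Nv_j\Big)\le kb_N^3+kb_N(1+4b_N^3)\le6kb_N^4 .
\]

\emph{Summing over probes.} The free energy starts at a value at most $\beta_1$ and is never negative. The change of $\beta$ between rounds $j$ and $j+1$ raises it by at most $\beta_{j+1}-\beta_j$. The terms $F(\rho)-F(\rho')$ therefore sum to at most $\beta_N=kb_N$, and~\eqref{e:onestep} yields $\sum_{j\le N}m_j\delta_j^2\le14kb_N^4$. Since $m_j\ge k/\sqrt N$, the Cauchy--Schwarz inequality completes the proof.
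\end{proof}

\section{Exchanges in a random region}
\label{a:exchange}
In this appendix and in Appendix~\ref{a:cost} we fix $\eps\in(0,1)$, an integer $a\ge1$, and a round $j$ with
\[
b\triangleq b_j\ge b_*\triangleq4\eps^{-2}\ln(2ea).
\]
We write $\beta=bk$, and $\sS$ is the state after a given probe of that round, with density $\rho$ and imbalance $\delta$. The \emph{pool} consists of $ak$ further i.i.d.\ draws from $\lambda$. It exists only in the analysis.

Let $\theta\in[1/k,1]$ and $J\triangleq\theta k$. Let $U$ be a random Borel set, taking finitely many values, with $\Prob(y\in U)\le\theta$ for every $y$. Each slot and each pool element is \emph{flagged} with probability $\theta$. The state, the pool, $U$, and all flags are independent. A slot or pool element is \emph{eligible} if it is flagged or its object lies in $U$. An \emph{exchange} empties some eligible unpinned slots and inserts at most as many eligible pool elements. Let $G$ be the largest decrease of $\expC$ achieved by an exchange.

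\begin{lem}
\label{l:exchange}
$\Prob(G>\eps\theta)\le4\eps+\delta e^{3bJ/\eps}$.
\end{lem}

\begin{proof}
Regard the flag as part of the object, and extend $\lambda$ and $\nu$ accordingly. The functions $\expC$, $\rho$, $w_i$, and the $g_i$ in~\eqref{e:imbalance} ignore the flags. Let $\bar U$ be the set of eligible extended objects, and note that $\lambda(\bar U)\ge\theta>0$. Let $\sS^{\rm out}$ consist of the objects in pinned or ineligible slots. Put $\ell=2J/\eps$, and let $\mathcal E$ be the event that
\[
\#\{\text{eligible slots}\}\le\ell,\qquad k\lambda(\bar U)\le\ell,\qquad k\big(\expC(\sS^{\rm out})-\expC(\sS)\big)\le\ell .
\]
Each left side has mean at most $2J$. For the third one, observe that a demand becomes uncovered only if its first covering slot is eligible. Markov's inequality gives $\Prob(\mathcal E^c)\le3\eps$.

\emph{A random exchange.} Obtain $\sS'$ from $\sS$ by redrawing each eligible unpinned slot from $\lambda(\cdot\mid\bar U)$, independently with probability $1/2$. Let $\mathcal E'=\mathcal E\cap\{\expC(\sS)-\expC(\sS')>\eps\theta\}$. Let $\sS^{(i)}$ agree with $\sS'$ on the first $i$ slots and with $\sS$ on the others. With $f=\rho e^{\beta\expC}$, on $\mathcal E'$ we have
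\begin{align}
\rho(\sS)&\le e^{-\beta\expC(\sS)}f(\sS')+e^{-\beta\expC(\sS)}|f(\sS)-f(\sS')|\notag\\
&\le e^{-\eps bJ}\rho(\sS')+e^{b\ell}\sum_{i=1}^k e^{-\beta\expC(\sS^{\rm out})}\big|f(\sS^{(i-1)})-f(\sS^{(i)})\big|.\label{e:hybrid}
\end{align}
If $\sS^{(i-1)}\ne\sS^{(i)}$, then slot $i$ is unpinned and is eligible in both states. Their common part $\sS^{(i)}_{-i}$ contains $\sS^{\rm out}$, so $\expC(\sS^{(i)}_{-i})\le\expC(\sS^{\rm out})$. For an unpinned slot, every state $\mathcal T$ satisfies $e^{-\beta\expC(\mathcal T_{-i})}f(\mathcal T)=2\rho(\mathcal T)w_i(\mathcal T)$. Hence, for any $g_i$, the $i$-th summand in~\eqref{e:hybrid} is at most $2\phi_i(\sS^{(i-1)})+2\phi_i(\sS^{(i)})$, where
\[
\phi_i(\mathcal T)=\mathbf 1\{\text{slot $i$ of $\mathcal T$ is eligible}\}\,\big|\rho(\mathcal T)w_i(\mathcal T)-g_i(\mathcal T_{-i})\big| .
\]

Let $\E_0$ denote expectation in the same experiment when $\sS$ is drawn from $\nu$, so that $\Prob(\mathcal E')=\E_0[\rho(\sS)\mathbf 1_{\mathcal E'}]$. Given $U$, redrawing acts independently on the slots and preserves $\lambda$. Under $\E_0$ every $\sS^{(i)}$ therefore has law $\nu$, independently of $U$. Averaging the indicator in $\phi_i$ over $U$ and the flag gives a factor at most $2\theta$. Taking the infimum over the $g_i$, we obtain
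\begin{equation}
\label{e:random}
\Prob(\mathcal E')\le e^{-\eps bJ}+8J\delta e^{b\ell}.
\end{equation}

\emph{All exchanges.} Fix $U$ and the flagged state $\sS$ so that $\mathcal E$ holds. For a set $I$ of eligible unpinned slots, let $p_I$ be the probability that redrawing exactly the slots in $I$ lowers the cost by more than $\eps\theta$. Then $\sum_Ip_I\le2^\ell\,\Prob(\mathcal E'\mid U,\sS)$.

Consider $s\le|I|$ given pool indices. The probability that they are all eligible, and that exchanging them for $I$ gains more than $\eps\theta$, is at most $\lambda(\bar U)^sp_I$. This is because $|I|-s$ additional draws could only lower the cost. Furthermore,
\[
\sum_{s\le\ell}\binom{ak}{s}\lambda(\bar U)^s\le\sum_{s\le\ell}\frac{(a\ell)^s}{s!}\le(ea)^\ell .
\]
A union bound gives $\Prob(\mathcal E,\,G>\eps\theta)\le(2ea)^\ell\,\Prob(\mathcal E')$. The condition $b\ge b_*$ implies $(2ea)^\ell\le e^{\eps bJ/2}$, $e^{-\eps bJ/2}\le\eps$, and $8J\le e^{bJ/(2\eps)}$. The lemma now follows from~\eqref{e:random}.
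\end{proof}

\section{Splitting a geometric instance into cells}
\label{a:cells}
The next lemma is a version for measures of the separator theorem for nearest neighbor graphs~\cite{miller97}. The proof combines the removal of smallest balls, as in~\cite{bhatti16}, with standard region growing and Stone's cone argument~\cite{stone77}.

\begin{lem}
\label{l:cells}
Let $\eps,\kappa\in(0,1)$, $n=\lceil6p/\eps\rceil$, and $\Lambda\triangleq4(441n)^p/\eps$. Every geometric instance of dimension $p$ has finitely many disjoint Borel \emph{cells}, each of $\lambda$-mass at most $\Lambda\kappa$, such that
\[
\mu\big\{\omega:\lambda(\sN(\omega))\le\kappa\text{ and $\sN(\omega)$ is contained in no cell}\big\}\le\eps .
\]
\end{lem}

\begin{proof}
By the usual volume argument, a ball of radius $r'$ can be covered by at most $(1+2r'/r)^p$ balls of radius $r$. Let $r(x)=\inf\{r\ge0:\lambda(\sB_r(x))>\kappa\}$. This function is finite and $1$-Lipschitz. The open ball of radius $r(x)$ around $x$ has mass at most $\kappa$.

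Put $M=4(49n)^p\kappa/\eps$. Start with the set $R$ obtained by deleting from $\sX$ the atoms of mass larger than $\kappa$. While $\lambda(R)>M$, remove a cell from $R$ as follows.

Consider the radii of balls whose intersection with $R$ has mass at least $M$. Their infimum is positive: otherwise a subsequence of the centers would converge to an atom in $R$ of mass at least $M>\kappa$. So there is a ball $\sB_s(o)$ with $\lambda(R\cap\sB_s(o))\ge M$ such that every ball of radius $s/2$ meets $R$ in mass less than $M$. Then $\lambda(R\cap\sB_{2s}(o))\le9^pM$. Let $s_l=s(1+l/n)$. Since $(1+\eps/2)^n\ge9^p$, some $l\in\{0,\dots,n-1\}$ satisfies
\[
\lambda(R\cap\sB_{s_{l+1}}(o))\le(1+\eps/2)\,\lambda(R\cap\sB_{s_l}(o)).
\]
Put $\sigma=s/(2n)$ and $t=s_l+\sigma$. The new cell is $V=R\cap\sB_t(o)$, and $M\le\lambda(V)\le9^pM=\Lambda\kappa$.

Say that $x\in R$ is \emph{cut} at this step if $\sB_{r(x)}(x)$ meets both $\sB_t(o)$ and its complement. There are three kinds of cut points.
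\begin{itemize}
\item $r(x)<\sigma$. These points lie in $\sB_{s_{l+1}}(o)\setminus\sB_{s_l}(o)$, so their mass is at most $\eps\lambda(V)/2$.
\item $r(x)\ge\sigma$ and $\norm{x-o}\le4s$. Cover $\sB_{4s}(o)$ by at most $(49n)^p$ balls of radius $\sigma/3$. A ball containing such an $x$ lies in the open ball of radius $r(x)$ around $x$. The total mass is at most $(49n)^p\kappa$.
\item $\norm{x-o}>4s$. Being cut implies $r(x)\ge\norm{x-o}-2s$. Cover the unit sphere by at most $9^p$ balls of radius $1/4$, and group the points accordingly by their direction from $o$. If $x$ and $x'$ are in the same group, at distances $d\ge d'$ from $o$, then
\[
\norm{x-x'}\le(d-d')+d'/2<d-2s\le r(x).
\]
So the part of the group within distance $d$ of $o$ has mass at most $\kappa$. Letting $d$ increase, the whole group has mass at most $\kappa$. The total is at most $9^p\kappa$.
\end{itemize}
The points cut at this step have mass at most $\eps\lambda(V)/2+\eps M/2\le\eps\lambda(V)$. The procedure stops after finitely many steps, and what remains of $R$ is the last cell. Altogether the cut points have mass at most $\eps$.

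Finally, let $\omega=(x,u)$ satisfy $\lambda(\sN(\omega))\le\kappa$. Then $\sN(\omega)$ contains no deleted atom. It is also contained in $\sB_{r(x)}(x)$, because $h$ is non-decreasing. Suppose that some $y\in\sN(\omega)$ lies in a different cell from $x$. At the first step that removes one of these two points, $x$ belongs to $R$ and is cut.
\end{proof}

\section{From imbalance to cost}
\label{a:cost}
\begin{lem}
\label{l:cost}
In the setting of Appendix~\ref{a:exchange},
\[
\E[\expC(\sS)]\le\expC^*_{ak}+17\eps+\delta e^{Kb^2},
\]
where one can take $K=3k/\eps$ for any instance, and $K=96\Lambda/\eps^6$ for a geometric instance, with $\Lambda$ as in Lemma~\ref{l:cells}.
\end{lem}

\begin{proof}
Since $b\ge1/\eps$, at least $(1-\eps/2)k$ slots are unpinned. First apply Lemma~\ref{l:exchange} with $\theta=1$, so that everything is eligible. One possible exchange empties all unpinned slots and inserts a thinned version of the best subset of the pool. As $G\le1$,
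\[
\E[\expC(\sS)]\le\expC^*_{ak}+\eps/2+\E[G]\le\expC^*_{ak}+6\eps+\delta e^{3bk/\eps}.
\]
This proves the first claim.

For a geometric instance, put
\[
\kappa=\frac{4b}{\eps k},\qquad L=\frac{4b\Lambda}{\eps},\qquad J=\frac{8L}{\eps^4},\qquad\text{so that }\frac{3bJ}\eps=Kb^2 .
\]
If $k\le J$, the previous bound suffices. Assume $k>J$ and let $\theta=J/k$. Take the cells of Lemma~\ref{l:cells}, which have mass at most $L/k$. Select each cell independently with probability $\theta$, and let $U$ be the union of the selected cells. Let $\sO$ be a best subset of the pool with at most $\lfloor(1-\eps)k\rfloor$ elements. By thinning, and since $1/k\le\eps$,
\begin{equation}
\label{e:thin}
\E[\expC(\sO)]\le\expC^*_{ak}+2\eps .
\end{equation}
Call a cell \emph{crowded} if it contains more than $L/\eps$ objects of $\sS$ and $\sO$ together, counted with multiplicity. Call it \emph{regular} otherwise. There are at most $2\eps k/L$ crowded cells, so their total mass is at most $2\eps$.

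\emph{A candidate exchange.} Empty the unpinned slots whose object lies in a selected regular cell, and the flagged unpinned slots whose object lies in no regular cell. Insert the elements of $\sO$ that lie in selected regular cells.

Given $\sS$ and the pool, each unpinned slot is emptied with probability $\theta$. The number of emptied slots minus the number of insertions thus has mean at least $\eps J/2$. It is a weighted sum of independent Bernoulli$(\theta)$ variables. The absolute values of the weights are at most $L/\eps$ and add up to at most $2k$, so the variance is at most $2JL/\eps$. By Chebyshev's inequality, the candidate fails to be an exchange with probability at most $8L/(\eps^3J)=\eps$. By Lemma~\ref{l:exchange}, the candidate lowers the cost by at most $\eps\theta$, except on an event of probability at most $5\eps+\delta e^{Kb^2}$.

\emph{Its gain.} Call a demand \emph{local} if $\sN(\omega)$ is contained in a regular cell. Call it \emph{exceptional} if it is neither local nor covered by a pinned slot, and let $\xi$ be the mass of the exceptional demands.

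There are at least $k/(4b)$ pinned slots. They were pinned in all earlier rounds, so they hold i.i.d.\ draws from $\lambda$. A demand with $\lambda(\sN(\omega))>\kappa$ is missed by all of them with probability at most $e^{-1/\eps}\le\eps$. Any other exceptional demand is either counted in Lemma~\ref{l:cells} or has its point $x$ in a crowded cell. Therefore $\E[\xi]\le4\eps$.

Let $\psi(\omega)=\mathbf 1\{\sO\text{ covers }\omega\}-\mathbf 1\{\sS\text{ covers }\omega\}$, and define
\[
D=\int_{\omega\text{ local},\ x\in U}\psi\diff\mu-\mu\{\omega\text{ exceptional}:\text{the first slot covering $\omega$ is emptied}\}.
\]
The candidate lowers the cost by at least $D$. Indeed, a local demand in a selected cell is covered afterwards whenever $\sO$ covers it. Other local demands are unaffected, and demands covered by a pinned slot remain covered.

We have $\int\psi\diff\mu=\expC(\sS)-\expC(\sO)$, and $\psi\le0$ on demands covered by a pinned slot. So the integral of $\psi$ over local demands is at least $\expC(\sS)-\expC(\sO)-\xi$. Averaging over $U$ and the flags gives
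\[
\E[D]\ge\theta\,\E[\expC(\sS)-\expC(\sO)-2\xi]\ge\theta\big(\E[\expC(\sS)]-\E[\expC(\sO)]-8\eps\big).
\]
On the other hand, we always have $D\le\lambda(U)\le\theta+|\lambda(U)-\E\lambda(U)|$, and $\operatorname{Var}\lambda(U)\le\theta L/k\le(\eps\theta)^2$. Hence
\[
\E[D]\le\eps\theta+\theta\big(5\eps+\delta e^{Kb^2}\big)+\eps\theta .
\]
The last two displays and~\eqref{e:thin} prove the lemma.
\end{proof}

\section{Proof of Theorem~\ref{t:linear}}
\label{a:linear}
\begin{proof}
Let $c_j$ be the value of $\expC$ during the observation phase of round $j$. By~\eqref{e:sumdelta}, a probe raises the expectation of $\expC$ by at most $1/k$. At most $k/\sqrt j$ probes of round $j$ follow the one attaining $\delta_j$. For $j\ge j_*\triangleq\lceil e^{b_*^3}\rceil$ we have $b_j\ge b_*$, and Lemma~\ref{l:cost} gives
\[
\E[c_{j+1}]\le\expC^*_{ak}+17\eps+\delta_je^{Kb_j^2}+j^{-1/2}.
\]
By Lemma~\ref{l:balance},
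\begin{equation}
\label{e:rounds}
\frac1N\sum_{j=1}^N\big(\E[c_j]-\expC^*_{ak}-17\eps\big)^+\le\frac{j_*}N+\frac2{\sqrt N}+\frac{4b_N^2e^{Kb_N^2}}{N^{1/4}} .
\end{equation}
Since $N=e^{b_N^3-1}$, the right side is at most $3/b_N$ whenever
\begin{equation}
\label{e:large}
b_N\ge c_0(b_*+K),
\end{equation}
where $c_0$ is a sufficiently large absolute constant.

It remains to pass from rounds to requests. Let $W_N=\sum_{j\le N}\beta_j$. As $b_j\ge2^{-1/3}b_N$ for $j\ge\sqrt N$, we have
\begin{equation}
\label{e:weights}
W_{N-1}\ge N\beta_N/2\qquad(N\ge25).
\end{equation}
Given $T$, let $N$ be the least integer with $W_N\ge T$. Then $T\le kNb_N\le kN^2$. So~\eqref{e:large} holds, and $N\ge25$, if $T\ge\Gamma k$ with $\ln\Gamma=2c_0^3(b_*+K)^3$.

The observation phase of round $j$ has expected cost $\beta_j\E[c_j]$. The number of requests in the first $N$ observation phases is Poisson with mean $W_N\ge T$, so its expected shortfall below $T$ is at most $\sqrt{W_N}$. The initial filling and the probes of these rounds involve at most $2kN$ requests. Each request costs at most~$1$, and therefore
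\[
T\,\E[\bar C_T]\le\sum_{j\le N}\beta_j\E[c_j]+2kN+\sqrt{W_N}
\le W_N(\expC^*_{ak}+17\eps)+\frac{5N\beta_N}{b_N}+\sqrt{W_N}.
\]
By~\eqref{e:weights}, $T\ge N\beta_N/2$ and $W_N\le(1+2/N)T$. Thus $\E[\bar C_T]\le\expC^*_{ak}+17\eps+O(1/b_N)$ with an absolute constant. Since $b_N\ge c_0/\eps$, the last term is at most $\eps$ if $c_0$ is large enough. We conclude by taking $K=96\Lambda/\eps^6=(2p/\eps)^{O(p)}$ and replacing $\eps$ with $\eps/18$.
\end{proof}

\section{Proof of Theorem~\ref{t:global}}
\label{a:global}
\begin{proof}
Now $k$ is fixed. Inequality~\eqref{e:rounds} holds for every instance with $K=3k/\eps$, and its right side tends to $0$. Also $c_j\ge\expC^*$ w.p.~1, because the state has a density. Since $a$ and $\eps$ are arbitrary, $\frac1N\sum_{j\le N}\E[c_j]\to\expC^*$.

From some round $j_0$ on, no slot is pinned and $m_j=1$. The inputs of different rounds (arrivals, requested objects, and random choices) are independent. Call a block of $k$ consecutive such rounds a \emph{reset} if its observation phases contain no request, its probes pick slots $1,\dots,k$ in order, and all its coins show heads. This event depends only on the inputs of the block, and after a reset so does the state. Within the first $N$ rounds, a block is a reset with probability at least $\pi_N=(e^{-\beta_N}/(2k))^k=N^{-o(1)}$.

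Let $j_0\le j<l\le N$. Form $\lfloor(l-j)/k\rfloor$ disjoint blocks from rounds $j,\dots,l-1$, and let $\mathcal R$ be the event that one of them is a reset. Then $c_l\mathbf 1_{\mathcal R}$ is independent of $c_j$, so
\[
|\operatorname{Cov}(c_j,c_l)|\le\Prob(\mathcal R^c)\le(1-\pi_N)^{\lfloor(l-j)/k\rfloor}.
\]
It follows that $\frac1N\sum_{j\le N}c_j$ has variance at most $N^{-1+o(1)}$. By Chebyshev's inequality and the Borel--Cantelli lemma, it converges to $\expC^*$ w.p.~1 along the perfect squares. Since $0\le c_j\le1$, it converges along all integers. The terms $c_j-\expC^*$ are non-negative, so~\eqref{e:weights} gives $\sum_{j\le N}\beta_jc_j=(\expC^*+o(1))W_N$ w.p.~1.

Given the past, the cost paid in observation phase $j$ has mean $\beta_jc_j$ and variance at most $\beta_j$. The number of requests in that phase has mean and variance $\beta_j$. Since $\sum_j\beta_j/W_j^2<\infty$, the strong law for martingales applies to both. The other requests of the first $N$ rounds number $O(N)=o(W_N)$. Hence, w.p.~1, these rounds contain $(1+o(1))W_N$ requests and cost $(\expC^*+o(1))W_N$. Finally $W_{N+1}/W_N\to1$, so $\bar C_T\to\expC^*$.
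\end{proof}

\section{Proofs of Corollaries~\ref{c:density} and~\ref{c:power}}
\label{a:cor}
We write $d(x,\sO)=\min_{y\in\sO}\norm{x-y}$. Corollary~\ref{c:density} follows at once from Theorem~\ref{t:linear} and the next lemma.

\begin{lem}
\label{l:density}
Fix a norm, a compact $\sX\subset\R^p$, a distribution $\lambda$ with a density, and $\eps\in(0,1)$. There are $a$ and $k_0$ such that, for every $k$, every $h$, and every $\sO\subset\sX$ with $1\le|\sO|\le k$, we have $\expC^*_{ak}\le\expC(\sO)+4\eps$, provided that $k\ge k_0$ or $\sO\subset\operatorname{supp}\lambda$.
\end{lem}

\begin{proof}
Let $d_0$ be the diameter of $\sX$, let $v$ be the volume of the unit ball, and let $s=\sigma k^{-1/p}$, with $\sigma\in(0,d_0]$ to be chosen. Let $y(x)$ be the point of $\sO$ nearest to $x$, with ties broken in a fixed order.

We first bound the volume of the shell $\{x\in\sX:r-s\le d(x,\sO)\le r\}$. We may assume $0<r\le2d_0$, since otherwise the shell is finite or empty. Let $\sO^r=\{x\in\R^p:d(x,\sO)\le r\}$. By the triangle inequality, each set $\{x:y(x)=y\}$ is star-shaped around $y$. For $r>s$, shrinking each of these sets toward its center shows that $\operatorname{vol}(\sO^{r-s})\ge(1-s/r)^p\operatorname{vol}(\sO^r)$. Spheres have zero volume, so the volume of the shell is at most
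\[
\frac{ps}r\operatorname{vol}(\sO^r)\le\frac{ps}r\,v\min\big(kr^p,(3d_0)^p\big)\le pv(3d_0)^{p-1}\sigma .
\]
The same bound holds for $r\le s$, as the shell lies in $\sO^r$. By absolute continuity, we can fix $\sigma$ so that every such shell has $\lambda$-mass at most $\eps$.

Now replace each point of $\sO$ with the nearest of $ak$ i.i.d.\ requests. Let $(x,u)$ be a demand covered by $\sO$, and let $r=\sup\{t:h(t)\le u\}$. The demand remains covered unless $x$ is in the shell for this $r$, or no request falls in $\sB_s(y(x))$. Therefore
\begin{equation}
\label{e:snap}
\expC^*_{ak}\le\expC(\sO)+\eps+\int\exp\big(-ak\,\lambda(\sB_s(y(x)))\big)\,\lambda(\diff x).
\end{equation}

For large $k$, thin $\sO$ to $k-\lfloor\eps k\rfloor$ points and add a net of $\sX$ with at most $\lfloor\eps k\rfloor$ points. This raises the cost by at most $\eps$, and ensures $d(x,\sO)\le Rk^{-1/p}$ on $\sX$ for a constant $R$. At a Lebesgue point $x$ where the density has value $\lambda_x>0$, we have $k\lambda(\sB_s(y))\to\lambda_xv\sigma^p$ as $k\to\infty$, uniformly over $\norm{y-x}\le Rk^{-1/p}$. So there are $k_0$ and $\zeta>0$, independent of $\sO$ and $h$, such that $k\lambda(\sB_s(y(x)))\ge\zeta$ for all $k\ge k_0$ and all $x$ outside a set of $\lambda$-mass at most $\eps$.

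For $k<k_0$ and $\sO\subset\operatorname{supp}\lambda$, the same inequality holds for all $x$ after decreasing $\zeta$, by compactness of the support. In both cases the integral in~\eqref{e:snap} is at most $\eps+e^{-a\zeta}$, which is at most $2\eps$ for large $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:power}]
We use Zador's theorem~\cite[Thm.~6.2]{graf00}: for any norm on $\R^p$, any $\gamma\ge1$, and any compactly supported $\lambda$ with a density, $k^{\gamma/p}Q_k$ converges to a limit in $(0,\infty)$. We can thus fix $\alpha\in(0,1)$ such that $k'=k-\lceil\alpha k\rceil$ satisfies $Q_{k'}\le(1+\eps/3)Q_k$ for large $k$.

Let $\sS_0$ be the permanently stored objects, let $\sS_1$ be the final content of the other slots, and let $\tau_k=\tau k^{-\gamma/p}$. For every $x$,
\[
d(x,\sS_0\cup\sS_1)^\gamma\le\min\big(d(x,\sS_1)^\gamma,\tau_k\big)+\big(d(x,\sS_0)^\gamma-\tau_k\big)^+ .
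\]
By convexity and the lower bound on the density, there is $c>0$ with $\lambda(\sB_r(x))\ge cr^p$ for all $x\in\sX$ and all $r$ up to the diameter of $\sX$. The last term therefore has mean at most $k^{-\gamma/p}\int_\tau^\infty\exp(-c\alpha t^{p/\gamma})\diff t$. Fix $\tau$ so that this is at most $\eps Q_k/3$ for large $k$.

The first term on the right integrates to $\tau_k\expC(\sS_1)$, for the cost function $h(r)=r^\gamma/\tau_k$. The expected cost of a request is at least the expectation of $\expC$ just before it. Since the stopping index is uniform, $\E[\expC(\sS_1)]\le\E[\bar C_T]$ with $T=\lceil\Gamma k\rceil$. An optimal set of $k'$ points can be taken within one diameter of $\sX$. Apply Lemma~\ref{l:density} with this larger compact set as catalog, and then Theorem~\ref{t:linear}. For any $\eps'>0$ we obtain $\Gamma$, independent of $k$, such that $\tau_k\E[\bar C_T]\le Q_{k'}+\eps'\tau_k$ for large $k$. It remains to choose $\eps'$ so that $\eps'\tau_k\le\eps Q_k/3$ for large $k$.
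\end{proof}

\end{document}
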